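# Changepoint localization conditional on the time of the alarm

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence sets built after sequential change detection guarantee coverage given that the alarm followed the change, an event that is never observed. We ask what it costs to guarantee coverage given the alarm time itself. This is needed when alarms are reported only if they meet a deadline or come first among several streams. For known pre- and post-change distributions, we construct a set with this guarantee, in finite samples and for any detector. After CUSUM its expected size stays bounded as the run length grows, but at high confidence every valid *interval* is about as long as the whole detection delay. The reason is that valid sets must contain a second cluster of candidates next to the alarm. We find the exact first-order minimax size, which involves the Rényi divergence of order two. For a Gaussian mean shift it is $3/2$ times the size needed under the usual guarantee. We then optimize over all detectors and obtain the exact first-order trade-off between size and delay, which is governed by the Rényi divergence of order infinity.

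## 1 Introduction

Independent observations $X_1,X_2,\dots$ in a measurable space satisfy
$$X_1,\dots,X_{T-1}\sim F_0\quad\text{and}\quad X_T,X_{T+1},\dots\sim F_1,$$
where $F_0$ and $F_1$ are known and the changepoint $T$ is not. Write $\mathbb P_T$ for their law. A detector watches the stream and raises an alarm at a stopping time $\tau$. For any detector, Saha and Ramdas [12] construct a set $\mathcal C\subseteq\{1,\dots,\tau\}$ with
$$\mathbb P_T(T\in\mathcal C\mid\tau\ge T)\ge1-\alpha\quad\text{for all }T.\tag{1}$$
We call such a set *survival-valid*.

Guarantee (1) averages over all alarm times after the change. The user knows the alarm time, however, and it often decides whether a set is reported at all. Monitoring may end on a fixed date, or only the first of many sensors to alarm may be investigated. It is therefore natural to ask for
$$\mathbb P_T(T\in\mathcal C\mid\tau=n)\ge1-\alpha\quad\text{for all }T\le n\text{ with }\mathbb P_T(\tau=n)>0.\tag{2}$$
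We call such a set *alarm-valid*. This paper determines how large alarm-valid sets must be.

The answer has an unexpected shape, which the following informal argument explains. Consider a candidate $t$ just before the alarm time $n$. If the change really occurred at $t$, a CUSUM alarm at $n$ would be very unlikely, but (2) conditions on it having happened. Its most probable explanation is a long stretch of pre-change data that looks like a sample from $F_1$. That is also what precedes an ordinary alarm, so this stretch is no evidence against $t$.

Only $X_t,\dots,X_n$ can separate the two explanations. Under the conditioning, they look like draws from the law $F_2$ with density proportional to $f_1^2/f_0$. Hence about $\log(1/\alpha)/\mathrm{KL}(F_1\|F_2)$ candidates next to the alarm cannot be rejected, however far they are from $T$. We call them the *second cluster*.

To state the results, put $a=\log(1/\alpha)$ and
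$$I_0=\mathrm{KL}(F_0\|F_1),\quad I_1=\mathrm{KL}(F_1\|F_0),\quad D_2=\log\int\frac{f_1^2}{f_0},\quad D_\infty=\log\operatorname*{ess\,sup}\frac{f_1}{f_0}.$$
Then $I_1<D_2<D_\infty\le\infty$ and $\mathrm{KL}(F_1\|F_2)=D_2-I_1$. Table 1 summarizes our findings.

**Table 1.** Smallest worst-case expected size, to first order, as the monitoring horizon $N\to\infty$ and then $\alpha\to0$. The last column is for a change from $\mathcal N(0,1)$ to $\mathcal N(\theta,1)$.

| Requirement | Detector | Size | Gaussian case |
|---|---|---|---|
| Survival-valid set | CUSUM | $\frac a{I_0}+\frac a{I_1}$ | $4a/\theta^2$ |
| Alarm-valid set | CUSUM | $\frac a{I_0}+\frac a{I_1}+\frac a{D_2-I_1}$ | $6a/\theta^2$ |
| Alarm-valid interval | CUSUM | at least $\frac{\log N}{I_1}$ | unbounded in $N$ |
| Alarm-valid set | best with extra delay $\kappa a/I_1$ | $\frac a{I_0}+\frac a{I_1}+\frac{(1-\kappa)^+a}{D_\infty-I_1}$ | $4a/\theta^2$ |

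### 1.1 Related work

**Confidence sets for $T$ after detection.** Ding [3] and Wu [17] obtained (1) asymptotically for CUSUM in exponential families. The closest work is [12], which obtains it in finite samples for any detector. Our construction uses the universal threshold of [12] as one of two ingredients. A distribution-free version appears in [13], and [2] gives intervals for high-dimensional mean changes. None of these conditions on the value of $\tau$, and we know of no earlier study of (2) for a changepoint.

**Offline localization.** Likelihood-ratio sets for a fixed sample go back to Worsley [16] and Siegmund [14]. The terms $a/I_0+a/I_1$ are what that theory leads one to expect, and the first row of Table 1 serves only as a benchmark. In [5], sample splitting preserves coverage after an offline detection step.

**Conditional and selective inference.** Ohman and Casella [9] condition on the stopping stage of a group sequential trial to estimate a mean. The general principle of conditioning on selection is developed in [4]. It is known that conditioning can make intervals very long [6] and that randomizing the selection can help [15]. Theorems 3 and 4 have a similar flavor, with a different mechanism.

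**Tools from sequential analysis.** That a random walk conditioned on a high excursion follows an exponentially tilted law is classical [1]. Summing likelihood ratios over the changepoint is also a standard device; see [18] and [11].

### 1.2 Contributions and paper outline

- We show that (2) is exactly what selection by alarm time requires, and that the coverage of the universal set of [12] can tend to zero under such selection (Propositions 1 and 2).
- We construct an alarm-valid set for any detector (Theorem 1).
- After CUSUM, we prove that this set has bounded size and is first-order minimax, while intervals cannot have bounded size (Theorems 2 and 3).
- We find the smallest size attainable by any detector with a given delay (Theorem 4).

Section 2 gives basic facts about (2). Section 3 presents the construction and the results for CUSUM. Section 4 optimizes over detectors, and Section 5 concludes. Proofs are in the Supplementary Material.

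## 2 Basic results on alarm validity

**Notation.** We assume that $F_0\ne F_1$ are mutually absolutely continuous, with densities $f_0,f_1$. Under $\mathbb P_\infty$ all observations follow $F_0$, and under $\mathbb P_1$ all follow $F_1$. Put
$$Z_i=\log\frac{f_1(X_i)}{f_0(X_i)},\qquad S_n=\sum_{i=1}^nZ_i,\qquad \ell_{s,t}=S_{t-1}-S_{s-1}.$$
Procedures may be randomized. We let $\mathcal F_n=\sigma(X_i,\xi_i:i\le n)$, where the $\xi_i$ are independent uniform variables on $[0,1]$, independent of the data. For $s,t\le n$ and $E\in\mathcal F_n$,
$$\mathbb P_s(E)=\mathbb E_\infty[e^{S_n-S_{s-1}};E]=\mathbb E_t[e^{\ell_{s,t}};E].\tag{3}$$
A detector is a stopping time with $\mathbb P_t(\tau<\infty)=1$ for every finite $t$. A confidence set is an $\mathcal F_\tau$-measurable subset of $\{1,\dots,\tau\}$. We write
$$p_t=\mathbb P_\infty(\tau\ge t)=\mathbb P_t(\tau\ge t),\qquad q_{t,n}=\mathbb P_t(\tau=n).$$

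A *reporting rule* is an event determined by $\tau$ and by a random element independent of all the $X_i$ and $\xi_i$. Examples are meeting a deadline and alarming before every other one of several independent streams.

**Proposition 1.** *A set $\mathcal C$ is alarm-valid if and only if, for every reporting rule $E$ and every $T$,*
$$\mathbb P_T(T\notin\mathcal C,\ E,\ \tau\ge T)\le\alpha\,\mathbb P_T(E,\ \tau\ge T).$$
*In particular, alarm-valid sets are survival-valid.*

All our asymptotic results use the following moment condition.

**Assumption 1.** The function $\Psi(\lambda)=\log\mathbb E_1e^{\lambda Z_1}$ is finite on an open interval containing $[-1,1]$.

It holds for Gaussian and Poisson mean changes, and whenever $Z_1$ is bounded. The function $\Psi$ is strictly convex, with $\Psi(-1)=\Psi(0)=0$, $\Psi'(-1)=-I_0$, $\Psi'(0)=I_1$ and $\Psi(1)=D_2$. Let $\mu=\Psi'(1)$.

We study changepoints $N<T\le2N$ as $N\to\infty$. The CUSUM detector [10] is
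$$\tau_b=\inf\{n:W_n\ge b\},\qquad W_n=S_n-\min_{0\le i\le n}S_i,\qquad b=\log(12N)+\kappa a,\tag{4}$$
where $\kappa\ge0$ is fixed. Thus $T$ is of the order of the threshold $e^b$, as in the asymptotic regime of [12]. The typical delay is $m_0=b/I_1$. The universal set of [12], with exact survival probabilities, is
$$\mathcal C^{\rm univ}=\Big\{t\le\tau:\ e^{\ell_{s,t}}<\frac2{\alpha p_t}\ \text{ for all }s\le\tau+1,\ s\ne t\Big\}.$$

**Proposition 2.** *Let $\tau=\tau_b$ and fix $\alpha,\delta\in(0,1)$. There is $c>0$ such that, for all large $N$,*
$$\mathbb P_T(T\in\mathcal C^{\rm univ}\mid\tau=n)\le N^{-c}$$
*whenever $N<T\le2N$ and $1\le n-T+1\le(1-\delta)b/\mu$.*

For a Gaussian shift $\mu=3I_1$. Coverage among reported alarms therefore vanishes if a deadline falls within a fixed fraction, below one third, of the typical delay after the change. This does not contradict (1), because such alarms are rare.

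The second cluster can already be seen in finite samples. Consider the Shiryaev–Roberts detector $\tau=\inf\{n:R_n\ge A\}$, where $R_n=\sum_{s=1}^ne^{S_n-S_{s-1}}$.

**Proposition 3.** *Let $\tau$ be this detector and suppose $D_\infty<\infty$. Draw $T$ with probability proportional to $p_T$, and then draw the data from $\mathbb P_T(\cdot\mid\tau\ge T)$. Every alarm-valid set contains both $T$ and $\tau$ with probability at least*
$$1-\alpha-(1+1/A)e^{D_\infty}\alpha.$$

For example, take a change from Bernoulli$(0.6)$ to Bernoulli$(0.4)$, with $A=1000$ and $\alpha=0.05$. Every alarm-valid interval then spans the entire delay more than $87\%$ of the time.

## 3 An alarm-valid confidence set for any detector

### 3.1 Construction

The direct adaptation of [12] replaces $p_t$ by $q_{t,\tau}$. This is wasteful near $T$, where $q_{t,\tau}$ is of order $b^{-1/2}$ after CUSUM. Nearby candidates share that small factor, so it cancels in their *conditional* likelihood ratio $e^{\ell_{s,t}}q_{t,\tau}/q_{s,\tau}$. We combine the two comparisons:
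$$\mathcal C^*=\Big\{t\le\tau:\ q_{t,\tau}\,e^{\ell_{s,t}}<\frac6\alpha\min\{1,(s-t)^2q_{s,\tau}\}\ \text{ for all }s\le\tau,\ s\ne t\Big\}.\tag{5}$$

**Theorem 1.** *For every detector and every $\alpha\in(0,1)$, the set $\mathcal C^*$ is alarm-valid.*

*Remark 1.* Black-box access to the detector is enough for validity. One may replace $q_{t,n}$ on the left of (5), and $1/q_{s,n}$ for each $s$, by nonnegative unbiased estimators that are independent of each other and of the observed run. For the latter, one can count simulated runs under $\mathbb P_s$ until one alarms at $n$. Our size results use the exact probabilities.

### 3.2 Optimal size after CUSUM

We measure a set by
$$\mathrm{Size}_N(\mathcal C)=\max_{N<T\le2N}\mathbb E_T\big(|\mathcal C|\ \big|\ \tau\ge T\big).$$
We write $v(N,\alpha)\simeq xa$ if $\liminf_{N\to\infty}v/a$ and $\limsup_{N\to\infty}v/a$ both tend to $x$ as $\alpha\to0$.

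**Theorem 2.** *Let $\tau=\tau_b$, with any $\kappa\ge0$. For each $\alpha$, $\limsup_{N\to\infty}\mathrm{Size}_N(\mathcal C^*)<\infty$. Moreover,*
$$\inf_{\mathcal C\text{ alarm-valid}}\mathrm{Size}_N(\mathcal C)\simeq\Big(\frac1{I_0}+\frac1{I_1}+\frac1{D_2-I_1}\Big)a,$$
*and $\mathcal C^*$ attains this value. For survival-valid sets, the same statement holds without the third term, and $\mathcal C^{\rm univ}$ attains it.*

The constant does not depend on $\kappa$, so raising the CUSUM threshold does not shrink the second cluster. The bounded size also depends on allowing disconnected sets.

**Theorem 3.** *Let $\tau=\tau_b$. There is a constant $K$, depending only on $F_0$ and $F_1$, such that every sequence of alarm-valid intervals satisfies*
$$\liminf_{N\to\infty}\frac{\mathrm{Size}_N(\mathcal C)}{(\log N)/I_1}\ge1-K\alpha^{1/3}.$$

## 4 Optimizing over the detector

We now ask whether another detector can avoid the second cluster. Let $\mathcal D_N(\Delta)$ be the class of detectors with
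$$\mathbb P_\infty(\tau>3N)\ge\tfrac12\quad\text{and}\quad\max_{N<T\le2N}\mathbb E_T(\tau-T+1\mid\tau\ge T)\le\frac{\log N+\Delta}{I_1}.$$
As in the classical theory [8], the first constraint forces a delay of at least $(\log N-O(1))/I_1$; this also follows from (S9). So $\Delta/I_1$ is the permitted excess delay. Put $K_0=\mathbb E_1(Z_1^+)^2/I_1$ and $\Delta_0=\log12+K_0$. Then $\tau_b\in\mathcal D_N(\Delta_0+\kappa a)$.

**Theorem 4.** *For every $\kappa\ge0$,*
$$\inf_{\tau\in\mathcal D_N(\Delta_0+\kappa a)}\ \inf_{\mathcal C\text{ alarm-valid}}\mathrm{Size}_N(\mathcal C)\simeq\Big(\frac1{I_0}+\frac1{I_1}+\frac{(1-\kappa)^+}{D_\infty-I_1}\Big)a,$$
*where the third term is zero if $D_\infty=\infty$.*

To approach this value, we give a very recent change another way to cause an alarm, one that does not resemble an ordinary detection. Choose $d\in(D_2,D_\infty)$ and $d'<\infty$ such that $B=\{x:d\le\log(f_1/f_0)(x)\le d'\}$ has $F_0(B)>0$. Set
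$$J=\Big\lceil\frac{4a}{D_2-I_1}\Big\rceil,\qquad\rho=\frac1{12N\,F_0(B)^J}.$$
The *augmented CUSUM* is
$$\tau=\tau_b\wedge\inf\{n\ge J:\ X_{n-J+1},\dots,X_n\in B,\ \xi_n\le\rho\}.\tag{6}$$
It stops no later than $\tau_b$, and it equals $\tau_b$ with probability tending to one given $\tau\ge T$. Even so, the size of $\mathcal C^*$ after (6) is at most the value in Theorem 4 with $d$ in place of $D_\infty$.

*Remark 2.* Since $D_2<D_\infty$, plain CUSUM is always suboptimal for this task. If the likelihood ratio is unbounded, the first-order cost of alarm validity can be made arbitrarily small without adding delay. If it is bounded, removing that cost takes an extra delay of $\log(1/\alpha)/I_1$, to first order.

## 5 Conclusion

Coverage given the alarm time is achievable for every detector. After CUSUM it forces a second cluster of candidates, whose size we determined exactly to first order, along with the most that a different detector can gain. The results concern independent data with known $F_0$ and $F_1$. The constants are for $N\to\infty$ followed by $\alpha\to0$, and we have not studied their accuracy numerically. Composite post-change classes are a natural next step. They are harder here than under (1), because $q_{t,n}$ depends on $F_1$ while $p_t$ does not.

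---

# Supplementary Material

## Outline and conventions

Section A proves the results of the paper. It uses five lemmas, mostly estimates of $q_{t,n}$, which are proved in Section B independently of Section A.

The letters $c,K$ denote positive constants that may change from line to line. They may depend on $F_0,F_1,\kappa$ and on auxiliary parameters such as $\epsilon,\delta,\eta,v,d$. They never depend on $\alpha,J,N$ or on a time index. Asymptotic estimates are asserted for all large $N$. How large may depend on $\alpha$, but not on the time indices.

We use three standard facts.

**(F1)** A random walk with negative drift stays strictly below zero at all positive times with positive probability. If its increments have a finite moment generating function near zero, its supremum has an exponential tail. Also, $\mathbb P_\infty(W_n\ge x)\le e^{-x}$ by Ville's inequality applied backward from $n$.

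**(F2)** Let $\sigma_x=\inf\{i\ge1:S_i\ge x\}$ for $x\ge0$. Lorden's inequality [7] gives $\mathbb E_1(S_{\sigma_x}-x)\le K_0$, and hence $\mathbb E_1\sigma_x\le(x+K_0)/I_1$.

**(F3)** By transience, $\sum_{i\ge0}\mathbb P_1(S_i\in[y,y+h])\le K(1+h)$ for all $y\in\mathbb R$ and $h\ge0$.

We treat plain CUSUM as the case $\rho=0$ of (6). In both cases $\rho=O(e^{-b})$ as $N\to\infty$, and
$$\mathbb P_\infty(\tau\le3N)\le3Ne^{-b}+3N\rho F_0(B)^J\le\tfrac12.$$
The conditional delay is at most $\mathbb E_1\sigma_b$. So both detectors lie in $\mathcal D_N(\Delta_0+\kappa a)$.

Put $\overline S_j=\max_{0\le i\le j}S_i$ and $\overline S_{s,j}=\max_{0\le i\le j}(S_{s+j}-S_{s+i})$. Then
$$W_{s+j}\le W_s+\overline S_{s,j}.\tag{S1}$$
Under $\mathbb P_T$ with $s\ge T-1$, the variable $\overline S_{s,j}$ is independent of $\mathcal F_s$ and has the $\mathbb P_1$-law of $\overline S_j$.

Finally, let $\Psi^*(v)=\sup_\lambda\{\lambda v-\Psi(\lambda)\}$ and $\phi(v)=v-\Psi^*(v)$. At $v=\Psi'(\lambda)$ we have $\phi'(v)=1-\lambda$. So $\phi$ increases strictly on $[I_1,\mu]$, from $\phi(I_1)=I_1$ to $\phi(\mu)=D_2$.

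## A Omitted proofs

**Proof of Proposition 1.** Let $\pi_n$ be the probability that the rule reports an alarm raised at time $n$. By independence, the two sides equal $\sum_{n\ge T}\pi_n\mathbb P_T(T\notin\mathcal C,\tau=n)$ and $\alpha\sum_{n\ge T}\pi_nq_{T,n}$. So (2) is sufficient. Taking $E=\{\tau=n\}$ shows that it is necessary. ∎

**Proof of Proposition 2.** Put $j=n-T+1$. Since $p_T\ge1/2$, the inclusion $T\in\mathcal C^{\rm univ}$ implies $W_{T-1}<a+\log4$. If also $\tau=n$, then (S1) gives $\overline S_{T-1,j}\ge b-a-\log4$.

Choose $\eta>0$ with $(1-\delta)\Psi'(1+\eta)\le(1-\delta/2)\mu$. By convexity, $j\Psi(1+\eta)\le jD_2+\eta(1-\delta/2)b$. Doob's inequality for the submartingale $e^{(1+\eta)S_i}$ now gives
$$\mathbb P_T(T\in\mathcal C^{\rm univ},\tau=n)\le(4/\alpha)^{1+\eta}e^{-b+jD_2-\eta\delta b/2}.$$
Lemma 4, with $v=\mu$ and $\epsilon=\eta\delta\mu/4$, gives $q_{T,n}\ge ce^{-b+jD_2-\eta\delta b/4}$. Dividing proves the claim. ∎

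**Proof of Proposition 3.** A long enough run of positive increments triggers the alarm, so $\tau<\infty$ almost surely under $\mathbb P_\infty$. By (3), for $E\in\mathcal F_\tau$,
$$\sum_T\mathbb P_T(E,\tau\ge T)=\mathbb E_\infty[R_\tau;E].$$
Thus $\tau\notin\mathcal C$ has probability $\mathbb E_\infty[R_\tau;\tau\notin\mathcal C]/\mathbb E_\infty R_\tau$. Since $R_n=(1+R_{n-1})e^{Z_n}$, we have $A\le R_\tau\le(1+A)e^{Z_\tau}$. Applying (2) with $T=n$ gives
$$\mathbb E_\infty[e^{Z_\tau};\tau\notin\mathcal C]=\sum_n\mathbb P_n(n\notin\mathcal C,\tau=n)\le\alpha\sum_nq_{n,n}=\alpha\,\mathbb E_\infty e^{Z_\tau}\le\alpha e^{D_\infty}.$$
So $\tau\notin\mathcal C$ has probability at most $(1+1/A)e^{D_\infty}\alpha$. By (1), $T\notin\mathcal C$ has probability at most $\alpha$. ∎

**Proof of Theorem 1.** Fix $t\le n$ with $q_{t,n}>0$. By (3), $q_{s,n}>0$ for all $s\le n$. On $\{\tau=n,\ t\notin\mathcal C^*\}$, one of two events occurs.

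The first is $\sup_se^{\ell_{s,t}}\ge6/(\alpha q_{t,n})$. As in [12, Theorem 1], Ville's inequality applied forward and backward from $t$ bounds its $\mathbb P_t$-probability by $\alpha q_{t,n}/3$.

The second is that $\tau=n$ and $e^{\ell_{s,t}}\ge6(s-t)^2q_{s,n}/(\alpha q_{t,n})$ for some $s\le n$ with $s\ne t$. By (3), $\mathbb E_t[e^{\ell_{s,t}};\tau=n]=q_{s,n}$. For each $s$, Markov's inequality therefore bounds the probability by $\alpha q_{t,n}/\{6(s-t)^2\}$.

The total is at most $(1/3+\pi^2/18)\alpha q_{t,n}<\alpha q_{t,n}$. For Remark 1, apply the same two bounds conditionally on the estimators and take expectations. ∎

**Proof of the upper bounds in Theorems 2 and 4.** Let $\tau$ be (4) or (6). Fix $N<T\le2N$, work under $\mathbb P=\mathbb P_T(\cdot\mid\tau\ge T)$, and put $m=\tau-T+1$. For a candidate $t$, write $j=\tau-t+1$ and $k=|t-T|$.

***Choice of constants.*** Take $\delta_0$ and $H$ from Lemma 2, and $\gamma$ from Lemma 3. We choose the following in order.

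- Fix $\epsilon>0$ with $4\epsilon<\min\{I_0-\gamma,\ I_1,\ D_2-I_1\}$, and put $\chi=I_0-\epsilon-\gamma>0$.
- Choose $\delta\in(0,\delta_0]$ such that $|H'(x)|\le\epsilon$ for $|x-m_0|\le\delta m_0$. This choice does not depend on $b$.
- Choose $\eta\in(0,\delta/2]$ with $\gamma\eta\le\chi\delta/4$.
- Put $v_\delta=\min\{\mu,\ I_1/\sqrt{1-\delta}\}$ and $\epsilon'=\min\{\epsilon,\ (\phi(v_\delta)-I_1)/3\}>0$.

Let $U$ and $G$ be given by Lemma 5 with parameters $\epsilon'$ and $\eta$. By (5), every $t\in\mathcal C^*$ other than $T$ satisfies
$$\max_{s\le\tau}\ell_{s,t}\le a+\log6-\log q_{t,\tau},\tag{S2}$$
$$\ell_{T,t}\le a+\log6+2\log k+\log(q_{T,\tau}/q_{t,\tau}).\tag{S3}$$

***The exceptional event.*** If $t\in\mathcal C^*$, $t<T$ and $j\ge m_0$, then (S2) and Lemmas 3 and 5 give
$$\chi k\le U+a+K+\tfrac12\log b+\gamma(m-m_0).\tag{S4}$$
Hence $|\mathcal C^*|\le K(U+a+b+m)$ always. By Lemma 5 and the Cauchy–Schwarz inequality, $\mathbb E[|\mathcal C^*|;G^c]\to0$ uniformly in $T$. From now on we work on $G$, where $N<\tau\le3N$.

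***Early candidates, $j>(1+\delta)m_0$.*** Here $t<T$ and $k>\delta m_0/2$. So $\gamma(m-m_0)\le\chi k/2$. For large $N$, also $a+K+\frac12\log b\le\chi k/4$. Then (S4) gives $k\le4U/\chi$, so these candidates contribute at most $K$ in expectation.

***Central candidates, $|j-m_0|\le\delta m_0$.*** Lemma 2 gives $\log(q_{T,\tau}/q_{t,\tau})\le K+\epsilon k$. Also $2\log k\le K+\epsilon k$. By (S3) and Lemma 5,
$$(I_0-3\epsilon)k\le a+K+U\ \text{ if }t<T,\qquad(I_1-3\epsilon)k\le a+K+U\ \text{ if }t>T.$$

***Late candidates, $j<(1-\delta)m_0$.*** Here $j<m$, and
$$\max_{s\le t}\ell_{s,t}=W_{\tau-j}\ge b-(I_1+\epsilon')j-U.$$
Whenever Lemma 4 applies with a value $v$ and tolerance $\epsilon'$, (S2) gives
$$(\phi(v)-I_1-2\epsilon')j\le a+K+U.$$
It applies with $v=v_\delta$ to every late candidate, because $j\le\sqrt{1-\delta}\,b/v_\delta$. So $\epsilon'j\le a+K+U$. If $j>b/(2\mu)$ and $N$ is large, this forces $j\le2U/\epsilon'$, and such candidates contribute at most $K$ in expectation. If $j\le b/(2\mu)$, we may take $v=\mu$ and obtain
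$$(D_2-I_1-2\epsilon)j\le a+K+U.\tag{S5}$$
Adding the contributions gives
$$\limsup_{N\to\infty}\mathrm{Size}_N(\mathcal C^*)\le\frac a{I_0-3\epsilon}+\frac a{I_1-3\epsilon}+\frac a{D_2-I_1-2\epsilon}+K.\tag{S6}$$
Divide by $a$, let $\alpha\to0$, and then let $\epsilon\to0$. This proves the upper bounds for $\mathcal C^*$ in Theorem 2.

***The augmented detector.*** We improve (S5). If $j>J$, then $a<j(D_2-I_1)/4$, so (S5) gives $j\le K(1+U)$.

Now let $j\le J$, $N<n\le3N$ and $t=n-j+1$. Consider the event on which

- $\tau>n-J$ and $W_{n-J}=0$;
- $X_{n-J+1},\dots,X_n\in B$;
- $\xi_i>\rho$ for $n-J<i<n$, and $\xi_n\le\rho$.

For large $N$ we have $Jd'<b$, so $\tau=n$ on this event. By Lemma 1 and $F_1(B)\ge e^dF_0(B)$,
$$q_{t,n}\ge c\,F_0(B)^{J-j}F_1(B)^j\rho\ge c\,e^{jd-b+\kappa a}.$$
Using this in (S2) gives $(d-I_1-\epsilon)j\le(1-\kappa)a+K+U$. So the third term in (S6) can be replaced by $(1-\kappa)^+a/(d-I_1-\epsilon)$. Letting $\alpha\to0$, then $\epsilon\to0$ and $d\uparrow D_\infty$, proves the upper bound in Theorem 4.

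***The benchmark.*** If $t\in\mathcal C^{\rm univ}$ and $t\le3N$, then $\ell_{T,t}\le a+\log4$. By Lemma 5, the expected number of such $t$ is at most $a/(I_0-\epsilon)+a/(I_1-\epsilon)+K$. Candidates beyond $3N$ contribute at most $\mathbb E(m-N)^+\le\mathbb Em^2/N\to0$. ∎

**Proof of the lower bounds in Theorems 2 and 4.** For each $N$, take any $\tau\in\mathcal D_N(\Delta_0+\kappa a)$ and any survival-valid set $\mathcal C$. Assume $a\ge2$ and fix $\epsilon\in(0,1/2)$.

***Averaging over the changepoint.*** Let $\overline{\mathbb P}$ draw $T$ from $\{N+1,\dots,2N\}$ with probability proportional to $p_T$, and then draw the data from $\mathbb P_T(\cdot\mid\tau\ge T)$. Then $\mathrm{Size}_N(\mathcal C)\ge\overline{\mathbb E}|\mathcal C|$. Under $\overline{\mathbb P}$, the sequence $X_T,X_{T+1},\dots$ is i.i.d. from $F_1$. Define
$$m=\tau-T+1,\qquad Y=S_\tau-S_{T-1}-\log N,$$
$$\Gamma=\sum_{s\ge1}e^{\ell_{s,T}},\qquad R=\sum_{N<s\le2N\wedge\tau}e^{S_\tau-S_{s-1}}.$$
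The weights $p_T$ sum to at least $N/2$. So (3) gives, for every $E\in\mathcal F_\tau$ contained in $\{\tau<\infty\}$,
$$\overline{\mathbb P}(E)\le\frac2N\,\mathbb E_\infty[R;E].\tag{S7}$$
Let $\beta=e^{\Psi(-1/2)}<1$. Then $\mathbb E_T\Gamma^{1/2}\le\sum_s\beta^{|s-T|}\le K$. Together with the definitions, this gives
$$R\le N\Gamma e^Y\quad\text{and}\quad\overline{\mathbb P}(\Gamma>y)\le Ky^{-1/2}.\tag{S8}$$
Hence, for $x\ge0$,
$$\overline{\mathbb P}(Y\le-2x)\le\overline{\mathbb P}(\Gamma>e^x)+\overline{\mathbb P}(R\le Ne^{-x})\le Ke^{-x/2}.\tag{S9}$$
Wald's identity gives $\overline{\mathbb E}Y=I_1\overline{\mathbb E}m-\log N\le\Delta_0+\kappa a$. With (S9), this yields
$$\overline{\mathbb E}Y^+\le\kappa a+K.\tag{S10}$$
For fixed $M$,
$$\overline{\mathbb P}(m\le M)\le\overline{\mathbb P}(Y\le-\tfrac12\log N)+\mathbb P_1(\overline S_M\ge\tfrac12\log N)\to0.$$
So $m\to\infty$ in probability. Also $\overline{\mathbb P}(\tau>3N)\le\overline{\mathbb E}m/N\to0$.

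***Candidates near $T$.*** Let $t=T-k$ and $I=I_0$, or let $t=T+k$ and $I=I_1$. Suppose $1\le k\le(1-\epsilon)a/(I+\epsilon)$. By (3), Chernoff's bound and (1),
$$\begin{aligned}\mathbb P_T(t\notin\mathcal C,\ \tau\ge t\vee T)&\le\mathbb P_T\big(\ell_{T,t}>(I+\epsilon)k\big)+e^{(I+\epsilon)k}\,\mathbb P_t(t\notin\mathcal C,\tau\ge t)\\&\le e^{-ck}+e^{-\epsilon a}.\end{aligned}$$
These bounds sum over $k$ to at most $K$. Since $p_T\ge1/2$ and $m\to\infty$, these candidates contribute at least
$$\frac{(1-\epsilon)a}{I_0+\epsilon}+\frac{(1-\epsilon)a}{I_1+\epsilon}-K\tag{S11}$$
to $\liminf_N\overline{\mathbb E}|\mathcal C|$. This proves the survival-valid part of Theorem 2, and Theorem 4 when $D_\infty=\infty$.

***Candidates near $\tau$.*** Now let $\mathcal C$ be alarm-valid. Suppose that, for some $D\in(I_1,\infty)$ and $\kappa'\in\{0,\kappa\}$,
$$\sum_{n=j}^{3N}q_{n-j+1,n}\le e^{jD-\kappa'a}\quad\text{for all }j\ge1.\tag{S12}$$
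We verify this condition at the end. Put $V_j=S_\tau-S_{\tau-j}$ and $E_j=\{j\le\tau\le3N,\ \tau-j+1\notin\mathcal C\}$. By (3) and (2),
$$\mathbb E_\infty[e^{V_j};E_j]=\sum_{n=j}^{3N}\mathbb P_{n-j+1}(n-j+1\notin\mathcal C,\ \tau=n)\le e^{jD-(1+\kappa')a}.\tag{S13}$$

Let $a'=(1+\kappa'-2\epsilon)a$. Call $j\ge1$ *eligible* if $j(D-I_1+\epsilon)\le a'-Y^+$. Every eligible $j$ is at most $Ka$. By (S10), the expected number of eligible indices is at least
$$\frac{(1+\kappa'-\kappa-2\epsilon)^+a}{D-I_1+\epsilon}-K.\tag{S14}$$

We bound the expected number of eligible $j$ with $\tau-j+1\notin\mathcal C$. The events $\{m\le Ka\}$ and $\{\tau>3N\}$ contribute $o(1)$ as $N\to\infty$. Outside them there are three cases.

1. Suppose $\Gamma>e^{\epsilon a}$ or $Y<-a$. By (S8) and (S9), this case contributes at most $Ka(e^{-\epsilon a/2}+e^{-a/4})\le K$.

2. Suppose $Y\ge-a$ and $V_j<(I_1-\epsilon)j$. Eligibility gives $Y\le a'$. Summing over the values of $m$ bounds the probability by
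$$\sum_{i\ge j}\mathbb P_1\big(S_i-\log N\in[-a,a'],\ S_i-S_{i-j}<(I_1-\epsilon)j\big)\le Ka\,e^{-cj}.$$
The inequality follows by conditioning on the last $j$ increments and using (F3) and Chernoff's bound. This case contributes at most $\sum_j\min\{1,Kae^{-cj}\}\le K\log a$.

3. Suppose $\Gamma\le e^{\epsilon a}$ and $V_j\ge(I_1-\epsilon)j$. Eligibility and (S8) give
$$R\le N\exp\{(1+\kappa'-\epsilon)a-jD+V_j\}.$$
By (S7) and (S13), this inequality and $E_j$ hold together with probability at most $2e^{-\epsilon a}$. This case contributes at most $Kae^{-\epsilon a}\le K$.

The first group of candidates lies within $Ka$ of $T$, and the second within $Ka$ of $\tau$. They are disjoint with probability tending to one. So $\liminf_N\overline{\mathbb E}|\mathcal C|$ is at least the sum of (S11) and (S14), minus $K\log a$. Letting $\alpha\to0$ and then $\epsilon\to0$ gives the constant
$$\frac1{I_0}+\frac1{I_1}+\frac{(1+\kappa'-\kappa)^+}{D-I_1}.$$

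***Verifying (S12).*** For any detector, the sum in (S12) equals $\mathbb E_\infty[e^{V_j};j\le\tau\le3N]\le e^{jD_\infty}$. Taking $D=D_\infty$ and $\kappa'=0$ proves Theorem 4.

For CUSUM, the process $(e^{S_n-S_{n-i}})_{0\le i\le n}$ is a nonnegative submartingale under $\mathbb P_{n-j+1}$, with final mean $e^{jD_2}$. Doob's inequality gives
$$q_{n-j+1,n}\le\mathbb P_{n-j+1}(W_n\ge b)\le e^{-b+jD_2}.$$
Since $3Ne^{-b}\le e^{-\kappa a}$, (S12) holds with $D=D_2$ and $\kappa'=\kappa$. This proves Theorem 2. ∎

**Proof of Theorem 3.** Keep the notation of the previous proof. For CUSUM, $S_{\tau-1}-S_{T-1}\le W_{\tau-1}<b$, so $R\le\Gamma e^{b+V_1}$. Apply (S7), (S8) and (S13) with $j=1$, $D=D_2$ and $\kappa'=\kappa$. For every $y>0$,
$$\overline{\mathbb P}(E_1)\le Ky^{-1/2}+\frac2N\,ye^b\,e^{D_2-(1+\kappa)a}=Ky^{-1/2}+24e^{D_2}y\alpha.$$
Take $y=\alpha^{-2/3}$. Since $\overline{\mathbb P}(T\notin\mathcal C)\le\alpha$, the set contains both $T$ and $\tau$ with probability at least $1-K\alpha^{1/3}-o(1)$. An interval containing both has size at least $m$. By Lemma 5, $mI_1/\log N\to1$ in probability. ∎

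## B Auxiliary lemmas

Throughout, $\tau$ is (4) or (6). Let $\mathbb Q_\lambda$ be the i.i.d. law whose marginal has density $e^{\lambda Z_1-\Psi(\lambda)}$ with respect to $F_1$. Put
$$g(j)=\mathbb P_1(\tau_b=j),\qquad u_r=\mathbb P_1(W_r=0,\ \tau_b>r).$$
Then $u_1=\mathbb P_1(Z_1\le0)>0$. Restarting $W$ at a zero gives
$$u_{r+r'}\ge u_ru_{r'},\qquad g(j)\ge u_r\,g(j-r).\tag{S15}$$

**Lemma 1 (restart).** *For $0\le s\le3N$, $\mathbb P_\infty(\tau>s,W_s=0)\ge c$. Consequently, for $t\le3N$ and $j=n-t+1\ge1$,*
$$q_{t,n}\ge c(1-\rho)^jg(j).\tag{S16}$$

*Proof.* Choose $z>0$ with $\mathbb P_\infty(Z_1\le-z)>0$, and let $r=\lceil(\log4)/z\rceil$. For $s\ge r$, (F1) gives $\mathbb P_\infty(\tau>s-r,\ W_{s-r}<\log4)\ge1/4$. Require $Z_i\le-z$ and $\xi_i>\rho$ at each of the next $r$ steps. For $s<r$, require this at each of the first $s$ steps. This proves the first claim.

For (S16), take $s=t-1$. Require that the CUSUM restarted at $s$ alarms after exactly $j$ steps, and that $\xi_i>\rho$ during those steps. ∎

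**Lemma 2 (typical delays).** *Let $H(x)=x\Psi^*(b/x)$. There is $\delta_0\in(0,1/2)$ such that, for $t\le3N$ and $j=n-t+1$ with $|j-m_0|\le\delta_0m_0$,*
$$\min\{g(j),q_{t,n}\}\ge c\,b^{-1/2}e^{-H(j)}\quad\text{and}\quad q_{t,n}\le Kb^{-1/2}e^{-H(j)}.$$
*Moreover, $H(m_0)=0$, and $H'(x)$ is a continuous function of $x/m_0$ that vanishes at $x=m_0$.*

*Proof.* Let $\lambda(x)$ solve $\Psi'(\lambda)=b/x$. Then $H(x)=\lambda(x)b-x\Psi(\lambda(x))$ and $H'(x)=-\Psi(\lambda(x))$. Since $\lambda(m_0)=0$, the last claim follows.

Let $\beta=e^{\Psi(-1/2)}<1$. Choose $\lambda_0\in(0,1/4]$ such that $\Psi'\ge I_1/2$ and $e^{|\Psi|}\le\beta^{-1/2}$ on $[-2\lambda_0,\lambda_0]$. Choose $\delta_0$ so that $\lambda=\lambda(j)$ satisfies $|\lambda|\le\lambda_0$ and $H(j)\le b/2$ throughout the stated range. Write $\mathbb Q=\mathbb Q_\lambda$.

For $|\lambda|\le\lambda_0$, the third absolute moment of $Z_1$ under $\mathbb Q$ is bounded, and its variance is bounded away from zero. The Berry–Esseen theorem therefore gives a constant $h_0$ such that
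$$\mathbb Q(S_i\in[x,x+h])\le\frac{K(1+h)}{\sqrt{i+1}}\quad\text{for all }i\ge0,\ x\in\mathbb R,\ h\ge0,\tag{S17}$$
$$\mathbb Q\big(S_i-i\Psi'(\lambda)\in[x,x+h_0]\big)\ge i^{-1/2}\quad\text{if }|x|+h_0\le\sqrt i.\tag{S18}$$
Chernoff's bound gives $\mathbb Q(S_i\le-y)\le e^{-c(i+y)}$ for $y\ge0$.

***Lower bound.*** Choose $z>0$ with $\mathbb P_1(Z_1\ge z)>0$. For a constant $y>0$, put $r=\lceil(2y+h_0)/z\rceil$ and $l=j-r$. Let
$$E=\{b-2y-h_0\le S_l\le b-2y\}\cap\{S_i>-y\text{ and }S_l-S_i>-y\text{ for }0\le i\le l\}.$$
Since $l\Psi'(\lambda)=b-O(1)$, (S17) and (S18) give
$$\mathbb Q(E)\ge\frac1{\sqrt l}-2\sum_{i=1}^le^{-c(i+y)}\frac{K(1+h_0)}{\sqrt{l-i+1}}\ge\frac{1-Ke^{-cy}}{\sqrt l},$$
with constants independent of $y$. Fix $y$ so that the numerator is at least $1/2$. On $E$, the likelihood ratio $e^{-\lambda S_l+l\Psi(\lambda)}$ is at least $ce^{-H(j)}$. So $\mathbb P_1(E)\ge cb^{-1/2}e^{-H(j)}$.

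On $E$, we have $W_i<S_l+2y\le b$ for all $i\le l$. If the next $r$ increments are all at least $z$, then $l<\tau_b\le j$. Hence $\sum_{i=0}^{r-1}g(j-i)\ge cb^{-1/2}e^{-H(j)}$. By (S15), $g(j)\ge u_1^ig(j-i)$, which proves the bound for $g(j)$. The bound for $q_{t,n}$ follows from (S16).

***Upper bound.*** Let $w(i,x)=\mathbb P_1(S_{i-1}<x\le S_i)$. On this event, $0\le S_i-x<Z_i$. Change measure to $\mathbb Q$, condition on $Z_i$, and apply (S17) to $S_{i-1}$. This gives
$$w(i,x)\le e^{-\lambda x+i\Psi(\lambda)}\,\mathbb E_{\mathbb Q}[e^{\lambda_0Z_i};\ x-Z_i\le S_{i-1}<x]\le Ki^{-1/2}e^{-\lambda x+i\Psi(\lambda)}.$$

Suppose $\tau_b=n$, so that $W_{n-1}<b\le W_n$. Either $W_n=W_{t-1}+S_n-S_{t-1}$, or $W_n=S_n-S_{t-1+i}$ for some $1\le i<j$. In the second case $S_{t-1+i}\le S_{t-1}$, which has probability at most $\beta^i$. By independence,
$$\begin{aligned}\mathbb P_t(\tau_b=n)&\le\mathbb E_\infty w(j,b-W_{t-1})+\sum_{i=1}^{j-1}\beta^iw(j-i,b)\\&\le Ke^{-H(j)}\Big(\frac{\mathbb E_\infty e^{\lambda W_{t-1}}}{\sqrt j}+\sum_{i=1}^{j-1}\frac{\beta^{i/2}}{\sqrt{j-i}}\Big)\le Kb^{-1/2}e^{-H(j)}.\end{aligned}$$
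The last step uses (F1). Finally, $q_{t,n}\le\mathbb P_t(\tau_b=n)+\rho$, and $\rho\le b^{-1/2}e^{-b/2}$ for large $N$. ∎

**Lemma 3 (long delays).** *There is $\gamma\in(0,I_0)$ such that, for $t\le3N$ and $j=n-t+1\ge m_0$,*
$$q_{t,n}\ge c\,b^{-1/2}e^{-\gamma(j-m_0)}.$$

*Proof.* Choose $\lambda\in(-1,0)$ with $v=\Psi'(\lambda)<0$. Then $\Psi^*(v)<\Psi^*(-I_0)=I_0$. Fix $\gamma',\gamma$ with $\Psi^*(v)<\gamma'<\gamma<I_0$.

By time reversal and (F1), $\mathbb Q_\lambda(W_r=0)=\mathbb Q_\lambda(\overline S_r=0)\ge c$ for all $r$. Under $\mathbb Q_\lambda$ we have $S_r/r\to v$, so a change of measure gives
$$\liminf_{r\to\infty}r^{-1}\log\mathbb P_1(W_r=0)\ge-\Psi^*(v).$$
Fix $r$ with $\mathbb P_1(W_r=0)>e^{-\gamma'r}$. Then $u_r\ge e^{-\gamma'r}$ for large $b$, and (S15) gives $u_k\ge u_1^re^{-\gamma'k}$ for all $k$. By (S15), (S16) and Lemma 2,
$$q_{t,n}\ge c(1-\rho)^j\,u_{j-\lceil m_0\rceil}\,g(\lceil m_0\rceil)\ge c(1-\rho)^jb^{-1/2}e^{-\gamma'(j-m_0)}.$$
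For large $N$, $(1-\rho)^j\ge\frac12e^{-(\gamma-\gamma')(j-m_0)}$ for all $j\ge m_0$. ∎

**Lemma 4 (short delays).** *Fix $v\in(I_1,\mu]$, $\delta\in(0,1)$ and $\epsilon>0$. For $N<n\le3N$ and $1\le j\le(1-\delta)b/v$,*
$$q_{n-j+1,n}\ge c\exp\{-b+j(\phi(v)-\epsilon)\}.$$

*Proof.* Write $\sigma=\sigma_b$ and $O=\{S_i>0\text{ for }1\le i\le\sigma\}$. For each integer $l$ with $j\le l\le3m_0$, consider the event on which

- $\tau>n-l$ and $W_{n-l}=0$;
- the next $l$ observations, reindexed from one, realize $O\cap\{\sigma=l\}$;
- $\xi_i>\rho$ at those $l$ times.

These events imply $\tau=n$. They are disjoint, because $n-l$ is the last zero of $W$ before $n$. Under $\mathbb P_{n-j+1}$, the first $l-j$ of the $l$ observations follow $F_0$. So the second requirement has probability $\mathbb E_1[e^{-S_{l-j}};O,\sigma=l]$. Summing over $l$ and using Lemma 1,
$$q_{n-j+1,n}\ge c\,\mathbb E_1[e^{-S_{\sigma-j}};\ O,\ j\le\sigma\le3m_0].\tag{S19}$$
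We have $S_{\sigma-j}<b$, $\mathbb P_1(O)\ge c$, and $\sigma/m_0\to1$ in probability. This proves the lemma for $j$ below any fixed constant $j_0$.

For larger $j$, let $\eta=\min\{\epsilon/2,\ \delta I_1/8\}$, $x=(v-\eta)j$ and $\sigma'=\sigma_{b-x}$. Note that $b-x\ge\delta b$. Define
$$E'=\{S_i>0\text{ for }1\le i\le\sigma',\quad\delta m_0/2\le\sigma'\le2m_0,\quad S_{\sigma'}\le b-x+h\},$$
$$E''=\{|S_{\sigma'+i}-S_{\sigma'}-iv|\le\eta j\text{ for }0\le i\le j\}.$$
We have $\sigma_{\delta b}\le\sigma'\le\sigma_b$. So the law of large numbers, (F1) and (F2) give $\mathbb P_1(E')\ge c$ for a large enough constant $h$.

The event $E''$ is independent of $E'$. Let $\lambda\in(0,1]$ solve $\Psi'(\lambda)=v$. Under $\mathbb Q_\lambda$, Kolmogorov's inequality shows that $j$ increments satisfy the condition in $E''$ with probability at least $1/2$, once $j\ge j_0$. Changing measure gives $\mathbb P_1(E'')\ge\frac12e^{-j(\Psi^*(v)+\eta)}$.

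On $E'\cap E''$ we have the following.

- $S_{\sigma'+j}\ge b$, so $\sigma'\le\sigma\le\sigma'+j\le3m_0$.
- $S_{\sigma'+i}\ge\delta b-\eta j>0$ for $i\le j$, so $O$ holds.
- $b\le S_\sigma\le b-x+h+(\sigma-\sigma')v+\eta j$. Hence $\sigma\ge j+\delta m_0/2-(2\eta j+h)/v\ge j$ for large $b$.
- $\sigma-j\le\sigma'$, so $S_{\sigma-j}\le b-x+h$.

Thus (S19) gives $q_{n-j+1,n}\ge ce^{-b+x-j(\Psi^*(v)+\eta)}=ce^{-b+j(\phi(v)-2\eta)}$. ∎

**Lemma 5 (the observed path).** *Fix $\epsilon>0$, $\eta\in(0,1)$ and $N<T\le2N$. Let $\mathbb P=\mathbb P_T(\cdot\mid\tau\ge T)$ and $m=\tau-T+1$. Let $U\ge0$ be the smallest number such that*

- *$\ell_{T,T-k}\ge(I_0-\epsilon)k-U$ for $1\le k<T$;*
- *$\ell_{T,T+k}\ge(I_1-\epsilon)k-U$ for $k\ge1$;*
- *if $\tau=\tau_b$, then $W_{\tau-j}\ge b-(I_1+\epsilon)j-U$ for $1\le j\le m$.*

*Then $\mathbb P(U>x)\le Ke^{-cx}$ and $\mathbb Em^2\le Kb^2$. Moreover, the event $G=\{\tau=\tau_b,\ |m-m_0|\le\eta m_0\}$ satisfies $\mathbb P(G^c)\le e^{-cb}$.*

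*Proof.* We have $\mathbb P\le2\mathbb P_T$, so (F1) handles the first two requirements on $U$.

For the third, note that once $W_s\ge b-y$ at some time $s\ge T-1$, the alarm comes no later than the time at which $S$ has gained a further $y$. By (F2),
$$\sum_{s\ge T-1}\mathbb P(\tau>s,\ b-W_s\le y)\le K(1+y)\quad\text{for }y\ge0.\tag{S20}$$
Suppose the third requirement fails with $x\ge0$ in place of $U$. By (S1), there are $j\ge1$ and $s\ge T-1$ with $\tau>s$ and
$$x+(I_1+\epsilon)j<b-W_s\le\overline S_{s,j}.$$
By independence and (S20), this has probability at most
$$K\sum_{j\ge1}\mathbb E_1\big[1+\overline S_j;\ \overline S_j>x+(I_1+\epsilon)j\big].$$
Now $\overline S_j\le(I_1+\epsilon/2)j+\sup_{i\ge0}\{S_i-(I_1+\epsilon/2)i\}$, and the supremum has an exponential tail by (F1). So the sum is at most $K\sum_jje^{-c(x+j)}\le Ke^{-cx}$.

Next, $\mathbb P(m>i)\le\mathbb P_1(S_i<b)$. Chernoff's bound then gives $\mathbb Em^2\le Kb^2$ and $\mathbb P(m>(1+\eta)m_0)\le e^{-cb}$. The probability that $m\le2m_0$ and $\tau\ne\tau_b$ is at most $2m_0\rho$.

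Finally, suppose $\tau=\tau_b$ and $m<(1-\eta)m_0$. By (S1), either $W_{T-1}\ge\eta b/2$, or $\overline S_{T-1,j}\ge(1-\eta/2)b$ for some $j<(1-\eta)m_0$. The first event is exponentially unlikely in $b$ by (F1). The second is too, by Chernoff's bound and a union bound over $O(b^2)$ partial sums. ∎
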